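\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage[thmmarks,amsmath]{ntheorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theorembodyfont{\normalfont}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Minimax Error of the Balanced Truncation from\\ Partial Observations under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the order-$d$ balanced truncation of a partially observed linear system can be learned when the state is attacked with probability $p$ at each time. The system has arbitrary order, $\|A\|\le\rho<1$, and normalized $B,C,D$. Its $d$th Hankel singular value is at least $\sigma$ and has a constant relative gap to the next one. Let $\Psi(N)=\min\{1,\rho^N/\sigma,\rho^{2N}/\sigma^3\}$. We first show that $N$ exact Markov parameters determine the truncation with error $O(N\Psi(N))$, and that every method has worst-case error $\Omega(\Psi(N))$ if $N\ge4d-2$ and $\sigma\le\rho^{d-1}/3$. We then prove the same bounds, with $N=1/p$, for a sufficiently long attacked trajectory, under Gaussian inputs and the sub-Gaussian attack model of Kim and Lavaei. For fixed $d$ and $\sigma$ in this range, the optimal error is therefore $\rho^{2/p}$ up to a factor $O(1/p)$, although the Hankel operator itself cannot be estimated with error below order $\rho^{1/p}$. Earlier guarantees in this model are of order $\rho^{1/(2p)}$ at best. Our estimator for attacked data is not computationally efficient.
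\end{abstract}

\section{Introduction}
A system of large or unknown order is usually identified in two stages. One estimates its first Markov parameters, and then extracts a low-order model from their Hankel matrix. The standard target of the second stage is the balanced truncation \cite{moore,kung}. Finite-sample analyses bound the error of the Hankel matrix in norm and pass that bound through the singular value decomposition \cite{oymak,sarkar}. The resulting guarantee for the reduced model is never of smaller order than the guarantee for the Hankel matrix.

Kim and Lavaei \cite{source} carried out this program under adversarial attacks on the state. For attack probability $p<1/(4k-2)$, they estimate $2k$ Markov parameters with the $\ell_1$-norm estimator, and their bound for the order-$k$ truncation scales as $k\rho^k/\hat\sigma_k$, where $\hat\sigma_k$ is an estimated Hankel singular value. Its exponential factor is at best about $\rho^{1/(4p)}$. Their later work \cite{bridge} estimates longer Markov parameter matrices with error about $\rho^{1/(2p)}$. Smaller errors are known when the attacks are confined to a known subspace \cite{bridge,filter}. The closest lower bound \cite{sharp} concerns the input-output map of a nonlinear system and uses attacks whose size grows with the horizon. None of these works gives a lower bound for the reduced model, which is the stated goal of \cite{source}.

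In this paper, we find the optimal error for that goal up to a factor $O(1/p)$. Assume that the $d$th Hankel singular value is at least $\sigma$ and has a constant relative gap to the next one, and define
\begin{equation}\label{psi}
\Psi(N)=\min\Big\{1,\ \frac{\rho^N}{\sigma},\ \frac{\rho^{2N}}{\sigma^3}\Big\}.
\end{equation}
We show that:
\begin{enumerate}
\item a small error in the $l$th Markov parameter affects the truncation with a weight that decays like $l\rho^l$, with constants free of all dimensions (Theorem \ref{pert});
\item the optimal error from $N$ exact Markov parameters is $\Psi(N)$ up to a factor $O(N)$, provided that $N\ge4d-2$ and $\sigma\le\rho^{d-1}/3$ (Theorem \ref{exact});
\item the same holds with $N=1/p$ for a sufficiently long attacked trajectory (Theorem \ref{attack}).
\end{enumerate}
Thus the reduced model can be learned to roughly the \emph{square} of the accuracy of the system that it reduces. The squaring sets in when $\rho^N$ falls below $\sigma^2$. The lower bound comes from a scalar filter with three nonzero taps, whose balanced truncation we compute exactly.

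Our second stage is classical: it balances a finite impulse response, as in \cite{fir}. The convergence of singular vectors under approximation of Hankel operators was studied in \cite{chui,guiver}. Convergence in $\ell_2$ cannot by itself give the squared rate, since a singular vector may have a tail of size $\rho^N$ beyond index $N$. The squaring is related to the superconvergence of Galerkin eigenvalues \cite{babuska}, and our proof uses Sylvester equations in the manner of \cite{davis}. To our knowledge, the weighted bound, the rate \eqref{psi}, and its optimality are new.

Sections \ref{prelim} and \ref{form} contain the definitions and the problem. Section \ref{second} treats exact Markov parameters, and Section \ref{first} transfers the results to attacked data. Section \ref{examples} compares them with \cite{source} on examples, and Section \ref{concl} concludes.

\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $e_0,e_1,\dots$ are the coordinate vectors. We fix $\rho\in(0,1)$ and $\theta\in(0,1/2]$, and put $K=1/(1-\rho)$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $\rho$ and $\theta$. For a random vector $w$, the bound $\|w\|_{\psi_2}\le\eta$ means that $\mathbb E\exp((v^Tw)^2/\eta^2)\le2$ for all unit $v$. It implies $\mathbb E(v^Tw)^2\le\eta^2$.

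\section{Preliminaries}\label{prelim}
A sequence $h=(h_l)_{l\ge0}$ of $r\times m$ matrices is \emph{admissible} if $\|h_l\|\le\rho^l$ for all $l$. Its Hankel operator is $H=[h_{i+j}]_{i,j\ge0}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Splitting $H$ into block antidiagonals gives $\|H\|\le\sum_l\|h_l\|\le K$. Let $S$ be the block shift $(SX)_l=X_{l+1}$ and let $\Gamma=[I~0~0~\cdots]^T$, with block sizes given by the context. Then $SH=HS^T$.

\begin{definition}[Balanced truncation]
Let $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$, and let $U,V$ hold the corresponding left and right singular vectors of $H$. The triple $\mathcal M_d(h)$ consists of
\begin{gather*}
A^{(d)}=\Sigma^{-1/2}U^TSU\Sigma^{1/2},\\
B^{(d)}=\Sigma^{1/2}V^T\Gamma,\qquad C^{(d)}=\Gamma^TU\Sigma^{1/2}.
\end{gather*}
Ties are broken arbitrarily, and the triple is zero if $\sigma_d=0$.
\end{definition}

This is the model considered in \cite{source}. If $\sigma_d>\sigma_{d+1}$, it is unique up to an orthogonal change of basis. We therefore compare two triples by the pseudometric
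\[
\dist=\min_{Q}\max\{\|AQ-QA'\|,\|B-QB'\|,\|CQ-C'\|\},
\]
where $Q$ ranges over orthogonal $d\times d$ matrices. The following fact is classical \cite{pernebo}. It shows that any two balanced truncations of admissible sequences are within distance $2\sqrt K$.

\begin{lemma}\label{bounded}
For admissible $h$, we have $\|A^{(d)}\|\le1$ and $\|B^{(d)}\|,\|C^{(d)}\|\le\sqrt K$.
\end{lemma}
\begin{proof}
The last two bounds follow from $\sigma_1\le K$. The contractions $X=U^TSU$ and $Y=V^TS^TV$ satisfy $X\Sigma=U^TSHV=\Sigma Y$. Hence $A^{(d)}=\Sigma^{1/2}Y\Sigma^{-1/2}$, and $(A^{(d)})^TA^{(d)}=\Sigma^{1/2}X^TY\Sigma^{-1/2}$ has spectral radius at most one.
\end{proof}

\section{Problem Formulation}\label{form}
We consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $y_t\in\mathbb R^r$. Its Markov parameters are $h_l=CA^lB$. Fix $d\ge1$ and $\sigma\in(0,1]$.

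\begin{assumption}[System class]\label{class}
The order $n$ is arbitrary, $\|A\|\le\rho$, and $\|B\|,\|C\|,\|D\|\le1$. Moreover, $\sigma_d\ge\sigma$ and $\sigma_{d+1}\le(1-\theta)\sigma_d$.
\end{assumption}

Example \ref{gap} shows that a gap condition is necessary. The next assumption is the attack model of \cite{source}, with the causality of the adversary made explicit.

\begin{assumption}[Inputs and attacks]\label{att}
The inputs $u_t\sim N(0,\gamma^2I_m)$, the variables $\xi_t\sim\mathrm{Bernoulli}(p)$, and a random seed that determines $x_0$ are all independent. The attack $w_t$ is a function of the seed and of $(u_j,\xi_j)_{j\le t}$, and it vanishes when $\xi_t=0$. We have $\|x_0\|_{\psi_2}\le\eta$, and $\|w_t\|_{\psi_2}\le\eta$ conditionally on $(x_0,w_0,\dots,w_{t-1})$.
\end{assumption}

We study two quantities. The first is the error of optimal recovery from exact data,
\[
\mathcal E_N=\inf_{\hat{\mathcal M}}\ \sup\ \dist\big(\hat{\mathcal M}(h_0,\dots,h_{N-1}),\mathcal M_d(h)\big),
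\]
where the supremum is over Assumption \ref{class}. The second is the minimax error under attacks,
\[
\mathcal R_T=\inf_{\hat{\mathcal M}}\ \sup\ \mathbb E\dist\big(\hat{\mathcal M}((u_t,y_t)_{t<T}),\mathcal M_d(h)\big),
\]
where the supremum is over Assumptions \ref{class} and \ref{att}. Estimators may depend on the constants in these assumptions.

We allow real arguments in \eqref{psi}. For $N,t\ge0$,
\begin{gather}
\Psi(N)=\min\{1,\rho^N/\sigma\}\min\{1,\rho^N/\sigma^2\}\ge\rho^{2N},\label{psi1}\\
\rho^{2t}\Psi(N)\le\Psi(N+t)\le\Psi(N).\label{psi2}
\end{gather}

\section{Retrieving the Balanced Truncation from Finitely Many Markov Parameters}\label{second}

\subsection{A Weighted Perturbation Bound}
Let $h$ and $h'$ be admissible, and mark the objects built from $h'$ by a prime. Put $\delta_l=\|h'_l-h_l\|$ and $E=H'-H$. Suppose that
\begin{equation}\label{hyp}
\sigma_d\ge\sigma,\quad \sigma_{d+1}\le(1-\theta)\sigma_d,\quad \sum_l\delta_l\le\frac{\theta\sigma}{4}.
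\end{equation}
Let $s=(1-\theta/4)\sigma_d$, so that $3\sigma/4\le s\le K$. By Weyl's inequality,
\begin{equation}\label{weyl}
\sigma_d,\sigma_d'\ge s,\qquad \sigma_{d+1},\sigma_{d+1}'\le(1-\theta/2)s.
\end{equation}
The main idea is that the truncation only tests $E$ against vectors that decay like $\rho^l$. For a matrix $X$ with block rows $X_0,X_1,\dots$, define
\[
\|X\|_*=\max\Big\{\|X\|,\ \sup_l\,s\rho^{-l}\|X_l\|\Big\}.
\]
Also let $\Pi=I-UU^T$, $\Pi_V=I-VV^T$, and
\[
\Delta=\sum_{l\ge0}(l+1)\min\{1,\rho^l/s^2\}\,\delta_l .
\]

\begin{lemma}\label{key}
Under \eqref{hyp}, the following statements hold. They remain true if $h$ and $h'$ are exchanged or both transposed.
\begin{enumerate}
\item[(a)] $\|X^TEY\|\le\Delta\|X\|_*\|Y\|_*$.
\item[(b)] $\|HY\|_*\le\max\{\|HY\|,Ks\|Y\|\}$. Moreover, $\|U\|_*\le K$ and $\|\Pi X\|_*\le2K\|X\|_*$.
\item[(c)] If $U^T\Phi=0$, then $\|\Phi^TU'\Sigma'\|\le3K^2\theta^{-1}\Delta\|\Phi\|_*$.
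\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{pkey}.
\end{proof}

\begin{theorem}\label{pert}
If $h$ and $h'$ are admissible and satisfy \eqref{hyp}, then
\[
\dist(\mathcal M_d(h),\mathcal M_d(h'))\le\frac{c}{\theta\sigma}\sum_{l\ge0}(l+1)\min\Big\{1,\frac{\rho^l}{\sigma^2}\Big\}\delta_l,
\]
where $c$ depends only on $\rho$.
\end{theorem}

\begin{proof}
In this proof, implied constants depend only on $\rho$, and $(A,B,C)$ and $(A',B',C')$ denote the two truncations. Since $s\ge3\sigma/4$, it suffices to bound the distance by a multiple of $\omega=\Delta/(\theta s)$.

\emph{Step 1: the change of basis.} Let $P_U=U^TU'$ and $P_V=V^TV'$. Lemma \ref{key}(b),(c) with $\Phi=\Pi U'$ gives
\[
\|I-P_U^TP_U\|=\|(\Pi U')^TU'\|\lesssim\omega .
\]
The singular values of $P_U$ lie in $[0,1]$. Hence its orthogonal polar factor $Q$ satisfies $\|P_U-Q\|\lesssim\omega$. We claim that
\[
Q_U=\Sigma^{-1/2}P_U\Sigma'^{1/2},\qquad Q_V=\Sigma^{-1/2}P_V\Sigma'^{1/2}
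\]
satisfy
\begin{equation}\label{close}
\|Q_U-Q\|+\|Q_V-Q\|\lesssim\omega .
\end{equation}
By Lemma \ref{key}(a),(b), the matrices
\begin{align*}
P_U\Sigma'-\Sigma P_V&=U^TEV',\\
P_V\Sigma'-\Sigma P_U&=V^TE^TU'
\end{align*}
have norm $\lesssim\Delta$. Put $P_\pm=(P_U\pm P_V)/2$. Adding and subtracting the two identities gives
\[
\|P_+\Sigma'-\Sigma P_+\|\lesssim\Delta,\qquad\|P_-\Sigma'+\Sigma P_-\|\lesssim\Delta .
\]
We have $P_-=\int_0^\infty e^{-t\Sigma}(P_-\Sigma'+\Sigma P_-)e^{-t\Sigma'}dt$ and $\|\Sigma'^{1/2}e^{-t\Sigma'}\|\le t^{-1/2}$. Therefore $\|P_-\|\lesssim\Delta/s$ and $\|P_-\Sigma'^{1/2}\|\lesssim\Delta/\sqrt s$.

Next, $Z=P_+\Sigma'^{1/2}-\Sigma^{1/2}P_+$ solves
\[
Z\Sigma'^{1/2}+\Sigma^{1/2}Z=P_+\Sigma'-\Sigma P_+,
\]
so the same integral formula gives $\|Z\|\lesssim\Delta/\sqrt s$. Finally, $Q_U$ and $Q_V$ equal $P_++\Sigma^{-1/2}(Z\pm P_-\Sigma'^{1/2})$, and $P_+=P_U-P_-$. This proves \eqref{close}.

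\emph{Step 2: the input and output matrices.} We have
\begin{align*}
C'-CQ_U&=(\Pi\Gamma)^TU'\Sigma'^{1/2},\\
B'^T-B^TQ_V&=(\Pi_V\Gamma)^TV'\Sigma'^{1/2}.
\end{align*}
Since $\|\Gamma\|_*\le K$, Lemma \ref{key}(b),(c) bounds both norms by a multiple of $\sqrt s\,\omega\le\sqrt K\omega$.

\emph{Step 3: the state matrix.} Substituting $UU^T=I-\Pi$ and $U'U'^T=I-\Pi'$ gives
\[
AQ_U-Q_UA'=\Sigma^{-1/2}U^T(\Pi'S-S\Pi)U'\Sigma'^{1/2}.
\]
For the term with $S\Pi$, apply Lemma \ref{key}(c) to $\Phi=\Pi S^TU$, which has $\|\Phi\|_*\le2K^2/\rho$. This term has norm $\lesssim\omega$. For the term with $\Pi'S$, let
\[
\Phi=\Pi'SU'\Sigma'=\Pi'H'S^TV'=H'\Pi'_VS^TV' .
\]
Then $U'^T\Phi=0$ and $\|\Phi\|\le\sigma'_{d+1}\le s$, so $\|\Phi\|_*\le Ks$ by Lemma \ref{key}(b). Lemma \ref{key}(c), with $h$ and $h'$ exchanged, gives $\|\Sigma U^T\Phi\|\lesssim s^2\omega$. The term equals $\Sigma^{-3/2}(\Sigma U^T\Phi)\Sigma'^{-1/2}$, so it also has norm $\lesssim\omega$.

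By \eqref{close} and Lemma \ref{bounded}, we may replace $Q_U$ and $Q_V$ by $Q$ in Steps 2 and 3 at a cost $\lesssim\omega$.
\end{proof}

An unknown tail has $\delta_l\le\rho^l$ and weight $\rho^l$, which produces the square.

\begin{corollary}\label{tail}
Let $h$ come from a system satisfying Assumption \ref{class}, and let $N\ge1$ be an integer. Suppose that $h'$ is admissible, $\delta_l\le2\rho^{3N}$ for $l<N$, and $h_l'=0$ for $l\ge N$. Then $\dist(\mathcal M_d(h),\mathcal M_d(h'))\lesssim N\Psi(N)$.
\end{corollary}
\begin{proof}
We have $\sum_l\delta_l\lesssim\rho^N$. If \eqref{hyp} fails, then $\rho^N\gtrsim\sigma$. The same is trivially true if $\rho^N>\sigma$. In both cases $\Psi(N)\gtrsim1$, and Lemma \ref{bounded} suffices. Otherwise, Theorem \ref{pert} bounds the distance by a multiple of
\[
\frac{N^2\rho^{3N}}{\sigma}+\frac{N\rho^N}{\sigma}\min\Big\{1,\frac{\rho^N}{\sigma^2}\Big\}\lesssim N\Psi(N),
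\]
where we used \eqref{psi1} and $N\rho^N\lesssim1$.
\end{proof}

\subsection{Matching Examples}
The lower bounds use pairs of systems that differ in one late Markov parameter. We fix their realization, since the adversary of Section \ref{first} will use it.

\begin{definition}[Delay pair]\label{pair}
Two systems with $r=m=1$ form an $(\ell,\delta)$-pair if they share
\[
A=\rho S_{\ell}\oplus A_2,\quad C=[\tfrac12e_0^T~~C_2],\quad D=0,
\]
and $B'-B=2\delta\rho^{-\ell}e_\ell$. Here $S_\ell$ acts on the span of $e_0,\dots,e_\ell$ by $S_\ell e_0=0$ and $S_\ell e_i=e_{i-1}$. The second block may be empty.
\end{definition}

For such a pair, $h'_\ell-h_\ell=\delta$ and all other Markov parameters agree. Padding with zeros extends it to any $r$ and $m$.

\begin{lemma}\label{ex}
Let $N\ge4d-2$ be real, $\alpha\in(0,1]$, and $\sigma\le\rho^{d-1}/3$. Put $b=\lceil N/2\rceil+1$ and $\ell=2b+1$.
\begin{enumerate}
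\item[(a)] With $\delta=\frac\alpha8\min\{\sigma,\rho^\ell\}$, there is an $(\ell,\delta)$-pair satisfying Assumption \ref{class} whose truncations are at distance $\gtrsim\alpha\Psi(N)$.
\item[(b)] If $d=1$ and $\sigma\le1/4$, then with $\delta=\alpha\rho^\ell/32$ there is such a pair at distance $\gtrsim\alpha N\rho^{2N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{pex}. The pair in (a) has only the taps $h_{d-1}$, $h_b$, and $h_\ell$. Its matrix $A^{(d)}$ is a shift with one extra corner entry, of order $h_\ell h_b^2/h_{d-1}^3$.
\end{proof}

\begin{theorem}\label{exact}
For every integer $N\ge1$, the rule $\mathcal M_d(h_0,\dots,h_{N-1},0,0,\dots)$ has error $\lesssim N\Psi(N)$ under Assumption \ref{class}. If $N\ge4d-2$ and $\sigma\le\rho^{d-1}/3$, then
\[
\Psi(N)\lesssim\mathcal E_N\lesssim N\Psi(N).
\]
If in addition $d=1$ and $\sigma\le1/4$, then $\mathcal E_N\gtrsim N\rho^{2N}$.
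\end{theorem}
\begin{proof}
The upper bound is Corollary \ref{tail}. The two systems of Lemma \ref{ex}, with $\alpha=1$, share their first $N$ Markov parameters. Any rule therefore errs on one of them by at least half of their distance.
\end{proof}

\begin{remark}\label{range}
If $r=1$, deleting the first $d-1$ rows of $H$ shows that $\sigma_d\le K\rho^{d-1}$. The same holds if $m=1$. For such systems, the condition $\sigma\le\rho^{d-1}/3$ covers every possible $\sigma$ up to a constant factor.
\end{remark}

\section{Estimation under Adversarial Attacks}\label{first}
Two auxiliary lemmas show that, for our purpose, an attacked trajectory is worth $1/p$ Markov parameters. The first hides a late parameter.

\begin{lemma}\label{hide}
Consider an $(\ell,\delta)$-pair with $p\ge1/(\ell+1)$ and $0<\delta\le\rho^\ell\eta/(4\gamma)$. There are attacks on the two systems that satisfy Assumption \ref{att} and give the same law of $(u_t,y_t)_{t\ge0}$.
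\end{lemma}
\begin{proof}
See Appendix \ref{phide}.
\end{proof}

The second estimates the early parameters with error far below $\rho^N$, as Corollary \ref{tail} requires. Its estimator maximizes a consensus score \cite{ransac} over runs of small residuals. Such runs are also used to certify clean data in \cite{filter}.

\begin{lemma}\label{learn}
Let $p\le\min\{1/8,1-\sqrt\rho\}$, $\epsilon\in[p,1/2]$, and $N=\lfloor(1-\epsilon)(1-p)/p\rfloor$. There is a constant $c_0$, depending only on $\rho,r,m,\eta/\gamma$, such that whenever
\begin{equation}\label{time}
T\ge p^{-3}(2/\epsilon)^{c_0/\epsilon},
\end{equation}
some estimator satisfies $\max_{l<N}\|\hat h_l-h_l\|\le\rho^{3N}$ with probability at least $1-\rho^{3N}$, under Assumptions \ref{class} and \ref{att}.
\end{lemma}
\begin{proof}
See Appendix \ref{plearn}.
\end{proof}

\begin{theorem}\label{attack}
Let $0<p\le1/2$ and $\alpha=\min\{1,\eta/(4\gamma)\}$.
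\begin{enumerate}
\item[(a)] If $\epsilon\in[p,1/2]$ and $T$ satisfies \eqref{time}, then
\[
\mathcal R_T\lesssim p^{-1}\Psi\big((1-\epsilon)/p\big).
\]
In particular, $\epsilon=p$ gives $\mathcal R_T\lesssim p^{-1}\Psi(1/p)$.
\item[(b)] If $p\le1/(4d-2)$ and $\sigma\le\rho^{d-1}/3$, then for every $T$,
\[
\mathcal R_T\gtrsim\alpha\,\Psi(1/p),
\]
and every estimator of $H$ has worst-case expected spectral norm error $\gtrsim\alpha\min\{\sigma,\rho^{1/p}\}$.
\item[(c)] If $d=1$ and $\sigma\le1/4$, then $\mathcal R_T\gtrsim\alpha p^{-1}\rho^{2/p}$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), if $p>\min\{1/8,1-\sqrt\rho\}$, then the right-hand side is $\gtrsim1$ by \eqref{psi1}, and the zero triple suffices. Otherwise, take $N$ and $\hat h_l$ from Lemma \ref{learn}. For $l<N$, let $h_l'$ be a nearest point to $\hat h_l$ in the spectral norm ball of radius $\rho^l$. This at most doubles the error. Set $h'_l=0$ for $l\ge N$, and return $\mathcal M_d(h')$. By Corollary \ref{tail} and Lemma \ref{bounded}, the expected error is $\lesssim N\Psi(N)+\rho^{3N}$. Since $(1-\epsilon)/p-2\le N\le1/p$, the claims follow from \eqref{psi1} and \eqref{psi2}.

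For (b) and (c), apply Lemma \ref{ex} with $N=1/p$. Both pairs have $\ell\ge1/p$ and $\delta\le\alpha\rho^\ell$, so Lemma \ref{hide} makes the two data laws equal. By the triangle inequality, the two expected errors of any estimator sum to at least the distance between the targets. For the Hankel operators, this distance is $\delta$.
\end{proof}

\begin{remark}
For $d=1$ and fixed $\sigma\le1/4$, the minimax error at large $T$ is of exact order $p^{-1}\rho^{2/p}$. The lower bound in (b) covers every order $d\le k$ under the condition $p<1/(4k-2)$ of \cite{source}. For fixed $\epsilon$, a trajectory of length $O(p^{-3})$ attains a fraction $1-\epsilon$ of the optimal exponent when $d$ and $\sigma$ are fixed. By (b), an analysis that is linear in $\|\hat H-H\|$ can certify at most half of that exponent.
\end{remark}

\begin{remark}
Assumption \ref{att} conditions on past attacks, as \cite{source} does, while \cite{bridge,sharp} condition on past states. The attack of Lemma \ref{hide} need not satisfy the latter condition. However, even under the hard constraint $\|w_t\|\le\eta$, the lower bounds hold with
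\[
\alpha=\min\big\{1,\ \eta/\big(2K\gamma\sqrt{2\log(4T)}\big)\big\}.
\]
Indeed, let the adversary skip any attack that violates the constraint. The attack \eqref{w} below has norm at most $2\alpha K\max_{t<T}|u_t|$. With probability at least $1/2$, this maximum is at most $\gamma\sqrt{2\log(4T)}$. On that event no attack is skipped, so the two data laws agree there. When $T$ is the right-hand side of \eqref{time}, the loss is only polynomial in $1/p$.
\end{remark}

\section{Examples}\label{examples}
The following calculations relate our results to \cite{source}.

\begin{example}[The realization step]
Let $h_l=\rho^l$ and $d=1$, so that $A^{(1)}=\rho$. Suppose that $h_0,\dots,h_{2k-2}$ are known exactly. The procedure of \cite{source} pads the $k\times k$ Hankel block with zeros. The leading left singular vector is then proportional to $(1,\rho,\dots,\rho^{k-1},0)$, which gives
\[
\hat A=\rho-\frac{\rho^{2k-1}}{\sum_{i<k}\rho^{2i}} .
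\]
The error is of order $\rho^{2k}$. Padding the \emph{sequence} with zeros uses the same data and has error $O(k\rho^{4k})$ by Theorem \ref{exact}.
\end{example}

\begin{example}[The order $d=k$]
Let $r=1$ and $p=1/(4k)$. By Remark \ref{range}, a bound of the form $k\rho^k/\sigma_k$ cannot tend to zero with $k$. Theorem \ref{attack} gives $O(k\Psi(4k))$. This is $O(k\rho^{5k})$ for $\sigma=\rho^k$ and $O(k\rho^{2k})$ for $\sigma=\rho^{2k}$. For $\sigma\le\rho^{4k}$ and large $k$, every estimator has worst-case error bounded away from zero.
\end{example}

\begin{example}[The gap]\label{gap}
Let $h_l=\frac14\diag(\rho^l,(-\rho)^l)$, so that $\sigma_1=\sigma_2$. Choose an even $\ell>T$, and add a tiny positive number to one diagonal entry of $h_\ell$. This breaks the tie in favor of that channel, so $A^{(1)}$ is close to $\rho$ or to $-\rho$. The two choices give identical data, even without attacks. Appending $d-1$ channels whose only nonzero Markov parameter is a larger $h_0$ gives the same obstruction at order $d$. A uniform bound such as \cite[Theorem 4]{source} therefore has to be read with a gap condition.
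\end{example}

\section{Conclusion}\label{concl}
Under a constant relative gap, and for $p\le1/(4d-2)$ and $\sigma\le\rho^{d-1}/3$, we determined the large-sample minimax error of the order-$d$ balanced truncation up to a factor $O(1/p)$. It equals $\min\{1,\rho^{1/p}/\sigma,\rho^{2/p}/\sigma^3\}$, and the same formula governs recovery from exact Markov parameters. The remaining factor is settled only for $d=1$ and fixed $\sigma$. Our first stage uses exhaustive search, and our guarantee at the exact exponent requires a superpolynomial trajectory length. We leave open whether these costs are necessary.

\appendix

\subsection{Proof of Lemma \ref{key}}\label{pkey}
\begin{proof}
We only use admissibility and \eqref{weyl}, which are symmetric in $h,h'$ and invariant under transposition.

(a) We have $X^TEY=\sum_l\sum_{i+j=l}X_i^T(h'_l-h_l)Y_j$. Each inner term has norm at most
\[
\delta_l\min\{1,\rho^i/s\}\min\{1,\rho^j/s\}\|X\|_*\|Y\|_* ,
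\]
and the product of the two minima is at most $\min\{1,\rho^l/s^2\}$.

(b) The $l$th block row of $HY$ is $\sum_jh_{l+j}Y_j$, which has norm at most $K\rho^l\|Y\|$. This gives the first bound. The other two follow from $U=H(V\Sigma^{-1})$ and $\Pi X=X-U(U^TX)$.

(c) Let $\Phi_0=\Phi$. For even $j$, put $W_j=U'$, $E_j=E$, and $\Phi_{j+1}=H^T\Phi_j$. For odd $j$, put $W_j=V'$, $E_j=E^T$, and $\Phi_{j+1}=H\Phi_j$. The relations $U'\Sigma'=H'V'$ and $V'\Sigma'=H'^TU'$ give
\begin{equation}\label{rec}
\Phi_j^TW_j\Sigma'=\Phi_j^TE_jW_{j+1}+\Phi_{j+1}^TW_{j+1}.
\end{equation}
The columns of $\Phi_j$ are orthogonal to $U$ for even $j$ and to $V$ for odd $j$. Hence $\|\Phi_j\|\le s^j(1-\theta/2)^j\|\Phi\|$ by \eqref{weyl}. Part (b) then gives
\[
\|\Phi_j\|_*\le Ks^j(1-\theta/2)^{j-1}\|\Phi\|,\qquad j\ge1 .
\]
Since $\|\Sigma'^{-1}\|\le1/s$, the remainder vanishes when \eqref{rec} is iterated, and
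\[
\Phi^TU'\Sigma'=\sum_{j\ge0}\Phi_j^TE_jW_{j+1}\Sigma'^{-j}.
\]
By (a) and $\|W_j\|_*\le K$, the norm of this sum is at most $K\Delta(1+2K/\theta)\|\Phi\|_*$.
\end{proof}

\subsection{Proof of Lemma \ref{ex}}\label{pex}
\begin{proof}
Note that $b\ge2d$ and $N\le\ell\le N+5$.

(a) Let $\beta=\frac18\min\{\sigma,\rho^b\}$. For $\tilde\delta\in\{0,\delta\}$, consider the sequence whose only nonzero terms are
\[
h_{d-1}=\sigma,\qquad h_b=\beta,\qquad h_\ell=\tilde\delta .
\]
It is realized as in Definition \ref{pair}, with an empty second block and $B=2\sum_lh_l\rho^{-l}e_l$. We have $\|B\|^2\le4(\frac19+\frac2{64})<1$. The first tap contributes an operator of rank $d$ to $H$, so $\sigma_{d+1}\le\beta+\tilde\delta\le\sigma/4$.

Let $\mu,\lambda$ be the positive solutions of
\[
\mu^2=\sigma\mu+\beta^2,\qquad\lambda^2=\mu\lambda+\tilde\delta^2 .
\]
Then $\sigma\le\mu\le9\sigma/8$ and $\mu\le\lambda\le5\sigma/4$. Put $f=\beta/\mu$, $g=\tilde\delta/\lambda$, and $a=b-d+1\ge d+1$. For $0\le i<d$, define
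\[
\varphi_i=e_i+fe_{a+i}+fg\,e_{b+1+i}+g\,e_{b+1+a+i}.
\]
These vectors have disjoint supports and squared norm $(1+f^2)(1+g^2)$. With $j=d-1-i$, we have
\begin{align*}
He_i&=\sigma e_j+\beta e_{a+j}+\tilde\delta e_{b+1+a+j},\\
He_{a+i}&=\beta e_j+\tilde\delta e_{b+1+j},\\
He_{b+1+i}&=\tilde\delta e_{a+j},\qquad He_{b+1+a+i}=\tilde\delta e_j .
\end{align*}
Since $\sigma+f\beta+g\tilde\delta=\lambda$ and $\beta+fg\tilde\delta=\lambda f$, it follows that $H\varphi_i=\lambda\varphi_j$. As $H$ is symmetric and $\sigma_{d+1}<\lambda$, we conclude that $\sigma_1=\dots=\sigma_d=\lambda$. Thus Assumption \ref{class} holds, the normalized $\varphi_i$ can serve as the columns of $U$, and $A^{(d)}=U^TSU$.

For $i\ge1$ we have $S\varphi_i=\varphi_{i-1}$, while
\[
S\varphi_0=fe_{a-1}+fg\,e_b+g\,e_{b+a}.
\]
Among these three indices, only $b$ lies in the support of some $\varphi_i$, namely $\varphi_{d-1}$. So $A^{(d)}$ is a cyclic shift with $d-1$ weights equal to one and one weight equal to
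\[
\frac{f^2g}{(1+f^2)(1+g^2)} .
\]
This weight is the smallest singular value of $A^{(d)}$. It is zero for $\tilde\delta=0$. For $\tilde\delta=\delta$, since $f,g\le1/8$, it is at least
\[
\frac{\delta\beta^2}{2\sigma^3}\ge\frac{\alpha}{1024}\Psi(\ell)\gtrsim\alpha\Psi(N).
\]
The smallest singular value is orthogonally invariant and $1$-Lipschitz, which proves (a).

(b) Let $\beta=(1-\rho)/32$, $A_2=\diag(\rho,-\rho)$, and $B_2=C_2^T=\sqrt{\beta/2}\,(1,1)^T$. Take $B=\frac12e_0\oplus B_2$. Then $h_0=\frac14+\beta$, $h_l=\beta\rho^l$ for even $l>0$, and $h_l=0$ for odd $l$. The second system adds $\delta$ at the odd index $\ell$. Both Hankel operators equal $\frac14e_0e_0^T$ plus an entrywise nonnegative operator of norm at most $1/16$. Hence $\frac14\le\sigma_1\le\frac5{16}$ and $\sigma_2\le\frac1{16}$, and Assumption \ref{class} holds. In both cases, the top eigenvalue is simple and has an entrywise nonnegative unit eigenvector $v$. Moreover, $v_0^2\ge3/4$ because $\sigma_1\le\frac14v_0^2+\frac1{16}$.

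The first operator preserves the parity of indices, so $v$ is supported on even indices and $A^{(1)}=v^TSv=0$. For the second, $v_i\ge\sigma_1v_i\ge h_iv_0$, and therefore
\[
A^{(1)}=\frac{v^TSH'v}{\sigma_1}\ge\delta\!\!\sum_{i+j=\ell-1}\!\!v_iv_j\ge\frac{3(\ell+1)}{8}\,\delta\beta^2\rho^{\ell-1}.
\]
This is $\gtrsim\alpha N\rho^{2N}$.
\end{proof}

\subsection{Proof of Lemma \ref{hide}}\label{phide}
\begin{proof}
Let $x_0=0$, and put $u_t=0$ for $t<0$. Using its seed, the adversary thins $\xi_t$ to independent Bernoulli variables $\tilde\xi_t\le\xi_t$ with mean $p_0=1/(\ell+1)$. It keeps a counter $R_t\in\{0,\dots,\ell\}$, independent of the inputs. With probability $1/2$ we set $R_0=0$, and otherwise $R_0$ is uniform on $\{1,\dots,\ell\}$. The update is:
\begin{itemize}
\item if $\tilde\xi_t=0$, then $R_{t+1}=\max\{R_t-1,0\}$;
\item if $\tilde\xi_t=1$ and $R_t\ge1$, then $R_{t+1}=\ell$;
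\item if $\tilde\xi_t=1$ and $R_t=0$, then $R_{t+1}$ is drawn uniformly from $\{1,\dots,\ell\}$.
\end{itemize}
Let $Z_t$ be the indicator of $R_t\ge1$. We claim that, given $Z_0,\dots,Z_t$ with $Z_t=1$, the counter $R_t$ is uniform on $\{1,\dots,\ell\}$. If this holds at time $t$, then $R_{t+1}$ is uniform on $\{0,\dots,\ell\}$, because $(1-p_0)/\ell=p_0$. If $Z_t=0$, the third rule applies with probability $p_0$. The claim follows by induction, in the spirit of \cite{rogers}. The same calculation shows that $Z$ is a Markov chain that switches state with probability $p_0$ in both directions. As $Z_0$ is uniform, $Z$ and $1-Z$ have the same law.

The adversary uses
\begin{equation}\label{w}
w_t=\pm2\delta\sum_{i=\max\{R_t-1,0\}}^{R_{t+1}-1}\rho^{-i}u_{t+i-\ell}\,e_i ,
\end{equation}
with the plus sign for the first system and the minus sign for the second. The sum is empty when $\xi_t=0$, and it only involves inputs from before time $t$. Its $i$th term adds $\pm\delta u_{t+i-\ell}$ to $y_{t+1+i}$ and changes no other output. By induction, the outputs from time $t$ onward that have already been altered are $y_t,\dots,y_{t+R_t-1}$, each exactly once. No initial attack is needed, since $u_{t-1-\ell}=0$ for $t<R_0$.

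Let $y^0$ be the attack-free output of the first system. The two observed outputs are
\[
y_t^0+\delta Z_tu_{t-1-\ell}\quad\text{and}\quad y_t^0+\delta(1-Z_t)u_{t-1-\ell},
\]
and they have the same joint law with the inputs.

Finally, given the path of $R$, different attacks use different inputs. Given that path and the earlier attacks, $w_t$ is therefore a centered Gaussian vector with covariance at most $(2\delta\gamma\rho^{-\ell})^2I$. Its $\psi_2$-norm is at most $4\delta\gamma\rho^{-\ell}\le\eta$. Averaging over $R$ verifies Assumption \ref{att}.
\end{proof}

\subsection{Proof of Lemma \ref{learn}}\label{plearn}
\begin{proof}
Let $\nu=p/(1-p)$. We have $\nu N\le1-\epsilon$ and $1/\epsilon\le1/p\le4N$. Here $O(\cdot)$ hides constants depending on $\rho,r,m,\eta/\gamma$. Let $M=c_1N$, where the integer $c_1$ will be chosen large in terms of the same quantities, and put
\begin{gather*}
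z=(1+\epsilon/2)^{1/N},\qquad L=\Big\lceil\frac{\log(48\epsilon^{-1}(1-p)^{-M})}{\log z}\Big\rceil,\\
q=(1-p)^{M+L},\qquad\tau=\gamma\rho^{3M/4}.
\end{gather*}
Since $(1-p)^{-1}\le e^{1/N}$ and $\log z\ge\epsilon/(3N)$,
\begin{equation}\label{Lbound}
L=O\big(N\epsilon^{-1}(c_1+\log(2/\epsilon))\big)=O(M^3).
\end{equation}

\emph{The estimator.} Let $G^*=[D~h_0~\cdots~h_{M-1}]$ and $\mathbf U_t=[u_t^T~\cdots~u_{t-M}^T]^T$. The candidates are the matrices of the size of $G^*$ with entries in $[-1,1]\cap\rho^M\mathbb Z$. There are $e^{O(M^2)}$ of them. Divide time into $J$ blocks of length $M+L+1$. A candidate $G$ \emph{passes} the block starting at $t_0$ if
\[
\|y_t-G\mathbf U_t\|_\infty\le\tau\quad\text{for }t_0+M\le t\le t_0+M+L .
\]
We read $\hat h_l$ from a candidate that passes the most blocks.

\emph{A good candidate.} Round the entries of $G^*$ toward zero to get a candidate $G^\circ$. Call a block clean if its first $M+L$ variables $\xi_t$ vanish, which has probability $q$. On a clean block, the residual of $G^\circ$ is
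\[
(G^*-G^\circ)\mathbf U_t+CA^Mx_{t-M}.
\]
Conditioning on cleanliness does not change the law of the inputs, of $x_0$, or of the earlier attacks. By Minkowski's inequality, each entry of the residual has conditional $L^2$-norm at most $\rho^M(\gamma\sqrt{m(M+1)}+K(\eta+\gamma))$. Hence $G^\circ$ fails a clean block with probability $O(M^4\rho^{M/2})$. Apply Markov's inequality to the number of failed clean blocks, and Chernoff's inequality to the number of clean blocks. It follows that $G^\circ$ passes at least $qJ/2$ blocks, except with probability $O(M^4\rho^{M/2})+e^{-qJ/32}$.

\emph{Bad candidates.} Call $G$ bad if some row of the first $N+1$ block columns of $G-G^*$ has norm greater than $\rho^{M/8}$. Fix a bad $G$ and a block. Consider the string $\xi_{t_0+M},\dots,\xi_{t_0+M+L-1}$, and let $Y$ be the number of its maximal runs of zeros of length at least $N$.

Condition on the seed and on all the $\xi_t$. If such a run starts at time $t'$, put $t=t'+N$. Then
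\[
y_t=CA^Nx_{t'}+Du_t+\sum_{l<N}h_lu_{t-1-l}.
\]
Given the inputs before $t'$, some entry of $y_t-G\mathbf U_t$ is therefore Gaussian with standard deviation at least $\gamma\rho^{M/8}$. It lies in $[-\tau,\tau]$ with probability at most $\kappa=\rho^{5M/8}$. The next run starts after $t$, so these bounds multiply. Given the history before the block, $G$ thus passes with probability at most $\mathbb E\kappa^Y$.

We have $z^{L+1}\le75\epsilon^{-1}\rho^{-M/2}$, because $z\le5/4$ and $1-p\ge\sqrt\rho$. By \eqref{Lbound} and $1/\epsilon\le4M$, a large $c_1$ ensures that $\kappa(L+1)z^{L+1}\le\epsilon/4$. Put $\phi_j=1$ for $j<N$ and $\phi_j=\kappa$ for $N\le j\le L$. Then
\[
F:=\nu\sum_{j=0}^L\phi_jz^{j+1}\le(1-\epsilon)\Big(1+\frac\epsilon2\Big)+\frac\epsilon4\le1-\frac\epsilon4 .
\]
A string with $i$ ones has probability $(1-p)^L\nu^i$. It is described by $i+1$ runs of zeros, possibly empty, and the first $i$ lengths determine the last one. Therefore
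\[
\mathbb E\kappa^Y\le\frac{(1-p)^L}{z^L}\max_j(\phi_jz^j)\sum_{i\ge0}F^i\le\frac{6(1-p)^L}{\epsilon z^L}\le\frac q8 .
\]
Iterating the conditional moment generating function over the blocks shows that $G$ passes at least $qJ/2$ blocks with probability at most $\exp((e-1)qJ/8-qJ/2)\le e^{-qJ/4}$.

\emph{Conclusion.} Take $J=\lceil c_2M^2/q\rceil$ with $c_2$ large, and apply a union bound over the candidates. For large $c_1$, the selected candidate is bad with probability at most $\rho^{3N}$. If it is not bad, then $\|\hat h_l-h_l\|\le\sqrt r\rho^{M/8}\le\rho^{3N}$ for all $l<N$. With $c_1$ and $c_2$ now fixed, \eqref{Lbound} gives
\[
\log(1/q)\le(M+L)/N=O\big(\epsilon^{-1}\log(2/\epsilon)\big).
\]
So $J(M+L+1)$ is at most the right-hand side of \eqref{time} for a suitable $c_0$.
\end{proof}

\end{document}
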